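# SHARP PARAMETER BOUNDS FOR WEIGHTED PARALLEL GAUSS-SEIDEL METHODS VIA THE LOVÁSZ NUMBER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The parallel Gauss-Seidel method of Yang, Wang and Xu updates $m$ blocks in pairs and requires a proximal coefficient $\tau>m-3/2$. We determine how far this can be lowered when newly computed blocks enter the subproblems with arbitrary weights, along the edges of an arbitrary graph $\Gamma$. With their correction direction and strongly convex subproblems, convergence on all convex problems having a saddle point can be achieved if and only if $\tau>\vartheta(\Gamma)-1$, where $\vartheta$ is the Lovász number. The threshold is $\lceil m/2\rceil-1$ for pairs, and it has order $m^{2/3}$ for the best triangle-free graphs. We then allow every stationary linear correction, with any number of stored vectors. Among the schemes that converge on monotone problems, or converge contractively on convex problems, the supremum of the effective multiplier step is exactly $2(1+\tau)/\vartheta(\Gamma)$ times the penalty parameter. If only convergence on convex problems is required, this upper bound persists up to a factor $O(K)$ for schemes that use the multiplier and the last $K$ predictors.

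## 1. Introduction

This paper concerns splitting methods for the problem

$$
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i\Big\}. \tag{1}
$$

Here each $\theta_i$ is closed, proper and convex, each $X_i\subseteq\mathbb R^{n_i}$ is closed and convex, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. With $A=[A_1,\dots,A_m]$, $\theta(x)=\sum_i\theta_i(x_i)$ and $\beta>0$, the augmented Lagrangian is

$$
L_\beta(x,\lambda)=\theta(x)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2 .
$$

A splitting method minimizes $L_\beta$ over each block separately and then subtracts $\gamma\beta(Ax-b)$ from $\lambda$. In Gauss-Seidel order this may diverge for $m\ge3$ [4], and in Jacobian order it may diverge for $m\ge2$ [8]. The usual remedies are proximal matrices $Q_i=\tau\beta A_i^TA_i$ [5] and correction steps [8, 9, 11, 12]. Since a large $\tau$ or a small $\gamma$ shortens the steps, much work has gone into enlarging their admissible range.

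For the Jacobian method without correction, He, Ma and Yuan [10] found the optimal threshold $\frac{2+\gamma}4m-1$ for $\tau$. Yang, Wang and Xu [19] use Gauss-Seidel order inside pairs of blocks, treat the pairs in parallel, and add a correction. Their analysis requires $\tau>m-3/2$. The same analysis gives $\tau>m-1$ for Jacobian order, so the new information saves only $1/2$. We ask how much it can save at best.

Let a graph $\Gamma$ record which new values may be used in which subproblems. We show that the answer is given by its Lovász number $\vartheta(\Gamma)$ [14].

1. Keep the correction direction of [19], but attach weights to the new values. Weights that give convergence on all convex problems with a saddle point exist exactly when $\tau>\vartheta(\Gamma)-1$. The subproblems are assumed strongly convex. The counterexample covers all weights and all nonnegative step rules, including adaptive ones (Theorem 3.2).

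2. Allow any stationary linear correction. Every such scheme that converges on convex problems has a well-defined multiplier step $\gamma$. If it also converges on monotone problems, or is contractive on convex problems, then $\gamma\,\vartheta(\Gamma)\le2(1+\tau)$. Every positive $\gamma$ satisfying the strict inequality is attained (Theorems 3.5 and 3.7).

3. Without either extra hypothesis, a convergent scheme that uses the multiplier and the last $K$ predictors satisfies $\gamma\,\vartheta(\Gamma)\le8e(K+2)(1+\tau)$ (Theorem 3.6).

All three results are proved for block-dependent proximal coefficients.

The closest earlier lower bound known to us is that of [10], which concerns one method and the graph without edges. Xu [18] already mixes old and new blocks with weights, chosen by semidefinite programming to reduce the proximal terms. His conditions are sufficient ones, for a method without correction. Bassett and Barkley [3] design resolvent splittings with prescribed communication patterns by semidefinite programming, and give necessary conditions for the feasibility of their program. Our description of linear schemes by matrices follows Ryu [16] and Malitsky and Tam [15], whose lower bounds concern storage. We know of no earlier parameter bound that covers all graphs and all linear corrections.

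## 2. Notations and preliminaries

We write $\mathbf 1$ for the all-ones vector and put $J=\mathbf 1\mathbf 1^T$. The entrywise product is denoted by $\circ$ and the spectral radius by $\operatorname{sr}$. The norm of a matrix is the spectral norm.

Put $\omega=(x,\lambda)$, $\mathcal W=\prod_iX_i\times\mathbb R^l$ and $F(\omega)=(-A^T\lambda,\,Ax-b)$. The saddle points of (1) form the set $\mathcal W^*$ of all $\omega^*\in\mathcal W$ such that $\theta(x^*)$ is finite and

$$
\theta(x)-\theta(x^*)+(\omega-\omega^*)^TF(\omega^*)\ge0,\qquad\forall\,\omega\in\mathcal W. \tag{2}
$$

Equivalently,

$$
A_i^T\lambda^*\in\Phi_i(x_i^*)\quad(i=1,\dots,m),\qquad Ax^*=b, \tag{3}
$$

where $\Phi_i$ is the subdifferential of the sum of $\theta_i$ and the indicator function of $X_i$. When the $\Phi_i$ are arbitrary maximal monotone operators, we call (3) a *monotone problem*.

**Assumption 1.** Every problem under consideration has a solution of (3).

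Fix a graph $\Gamma$ on $\{1,\dots,m\}$. An edge $ij$ with $j<i$ means that subproblem $i$ may use the value of block $j$ computed in the same iteration. Fix also numbers $\rho_i=1+\tau_i>0$, and define

$$
\Theta=\max\Big\{\big\|[a_1,\dots,a_m]\big\|^2\ \Big|\ a_i\in\mathbb R^m,\ \|a_i\|^2=\frac1{\rho_i},\ a_i^Ta_j=0\text{ for all }ij\in\Gamma\Big\}. \tag{4}
$$

This is the Lovász number of $\Gamma$ with vertex weights $1/\rho_i$. In particular,

$$
\Theta=\frac{\vartheta(\Gamma)}{1+\tau}\qquad\text{if }\tau_1=\dots=\tau_m=\tau .
$$

Throughout the paper, $a_1,\dots,a_m$ are vectors attaining (4).

We use the duality theorem for this number ([14]; for weights see [7, Section 9.3]). With $u_i=\rho_i^{-1/2}$, it states that

$$
\Theta=\min\big\{\lambda_{\max}(uu^T-Y)\ \big|\ Y=Y^T,\ Y_{ij}=0\text{ unless }ij\in\Gamma\big\}. \tag{5}
$$

Call a symmetric $m\times m$ matrix $H$ *compatible* if $H_{ii}=\rho_i$ and $H_{ij}=0$ for all distinct nonadjacent $i,j$.

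**Lemma 2.1.** *If $0<t<1/\Theta$, there is a compatible matrix $H\succ tJ$.*

**Proof.** Let $Y$ attain (5) and let $D=\operatorname{diag}(\rho_i)$. Multiplying $\Theta I+Y\succeq uu^T$ on both sides by $D^{1/2}$ shows that $H_0=D+D^{1/2}YD^{1/2}/\Theta$ satisfies $H_0\succeq J/\Theta$. This matrix is compatible. Take $H=t\Theta H_0+(1-t\Theta)D$. $\square$

The next lemma is a form of the Schwarz lemma for the spectral radius [6]. We include a proof.

**Lemma 2.2.** *Let $N(q)$ be a holomorphic $m\times m$ matrix function on $|q|<1$ with $N(0)=I$. Then*

$$
\operatorname{sr}N(q)\le\Big(\frac{1+|q|}{1-|q|}\Big)^{\sigma}
$$

*holds with $\sigma=1$ if no $N(q)$ has an eigenvalue with negative real part. It holds with $\sigma=2$ if no $N(q)$ has a negative real eigenvalue.*

**Proof.** It suffices to treat $(N+\varepsilon I)/(1+\varepsilon)$ and let $\varepsilon\downarrow0$. So we may assume that all eigenvalues lie in $\Omega=\{\nu\ne0:|\arg\nu|<\sigma\pi/2\}$.

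The function $\psi(\nu)=(\nu^{1/\sigma}-1)/(\nu^{1/\sigma}+1)$ maps $\Omega$ into the unit disc. Define $\Psi(q)=\psi(N(q))$ by the holomorphic functional calculus. Then $\Psi$ is holomorphic, $\Psi(0)=0$ and $\operatorname{sr}\Psi(q)<1$.

The scalar function $\operatorname{tr}\Psi(q)^k$ is bounded by $m$ and vanishes to order at least $k$ at the origin. By the Schwarz lemma, $|\operatorname{tr}\Psi(q)^k|\le m|q|^k$. Hence

$$
\operatorname{sr}\Psi(q)=\limsup_{k\to\infty}|\operatorname{tr}\Psi(q)^k|^{1/k}\le|q| .
$$

The claim follows from $\nu=\big((1+\psi(\nu))/(1-\psi(\nu))\big)^\sigma$. $\square$

## 3. Algorithms and Main Results

We first keep the correction direction of [19] and find the exact threshold. We then let the correction vary as well.

### 3.1. The weighted algorithm

Choose real weights $w_{ij}$, with $w_{ij}=0$ unless $j<i$ and $ij\in\Gamma$.

**Assumption 2.** Each $Q_i$ is symmetric, $Q_i\succeq\tau_i\beta A_i^TA_i$ and $Q_i+\beta A_i^TA_i\succ0$.

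Define

$$
G=\begin{pmatrix}P&0\\0&\frac1\beta I\end{pmatrix},\qquad P_{ii}=Q_i,\qquad P_{ij}=\beta(w_{ij}-1)A_i^TA_j\quad(i\ne j). \tag{6}
$$

**Algorithm 1.**

**Step 1 (Initialization).** Choose $\omega^0$ and set $k=0$.

**Step 2 (Prediction).** For $i=1,\dots,m$, compute

$$
r_i^k=Ax^k-b+\sum_{j<i}w_{ij}A_j(\tilde x_j^k-x_j^k),
$$

$$
\tilde x_i^k=\arg\min_{x_i\in X_i}\Big\{\theta_i(x_i)-(\lambda^k)^TA_ix_i+\frac\beta2\|A_i(x_i-x_i^k)+r_i^k\|^2+\frac12(x_i-x_i^k)^TQ_i(x_i-x_i^k)\Big\}.
$$

Put $\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k-b)$ and $d^k=\omega^k-\tilde\omega^k$.

**Step 3.** If $d^k=0$, stop.

**Step 4 (Correction).** Set

$$
\omega^{k+1}=\omega^k-\alpha_kGd^k,\qquad\alpha_k=\frac{(d^k)^TGd^k}{\|Gd^k\|^2}, \tag{7}
$$

with $\alpha_k=0$ if $Gd^k=0$. Increase $k$ and return to Step 2.

**Remark 1.** The prediction and the matrix $G$ of [19] are obtained by taking $w_{2i,2i-1}=1$ and all other weights zero. The numerator of the step is written there with $G+G^T$. We use half of that value, as the contraction estimate (9) requires. Changing the weights alters only the linear terms of the subproblems.

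**Remark 2.** With unit weights and the step (7), the constant of [19] cannot be lowered. Let $m$ be even, $A_i=1$, $X_i=\mathbb R$, $\theta_i(x_i)=x_i^2/2$, $b=0$, and $Q_i=\tau\beta$ with $-1<\tau<m-3/2$. Then
$$\mathbf 1^TP\mathbf 1=\beta m(\tau-m+3/2)<0.$$
Hence some $d=(\mathbf 1,\eta)$ with $\eta\ne0$ satisfies $d^TGd=0$. Solve the nonsingular system $(\tilde x,0)+F(\tilde\omega)=Gd$ and start from $\omega^0=\tilde\omega+d$. Then $d^0=d\neq0$ and $\alpha_0=0$, so the method remains at a point that is not a solution.

### 3.2. Convergence Analysis

**Lemma 3.1.** *Under Assumptions 1 and 2, the predictor satisfies*

$$
\theta(x)-\theta(\tilde x^k)+(\omega-\tilde\omega^k)^T\big(F(\tilde\omega^k)-Gd^k\big)\ge0,\qquad\forall\,\omega\in\mathcal W. \tag{8}
$$

*Consequently $(\tilde\omega^k-\omega^*)^TGd^k\ge0$ for every $\omega^*\in\mathcal W^*$.*

**Proof.** Put $\Delta=\tilde x^k-x^k$. At $\tilde x_i^k$, the gradient of the smooth part of subproblem $i$ is

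$$
-A_i^T\lambda^k+\beta A_i^T\Big(Ax^k-b+A_i\Delta_i+\sum_{j<i}w_{ij}A_j\Delta_j\Big)+Q_i\Delta_i=-A_i^T\tilde\lambda^k+(P\Delta)_i .
$$

Adding the optimality conditions and the definition of $\tilde\lambda^k$ gives (8). For the last claim, take $\omega=\omega^*$ in (8) and $\omega=\tilde\omega^k$ in (2), and add. The terms containing $F$ cancel because its linear part is skew-symmetric. $\square$

**Theorem 3.2.**

1. *Let $\Theta<1$. Take a compatible $H\succ J$ and put $w_{ij}=2H_{ij}$ for $j<i$. Under Assumptions 1 and 2, Algorithm 1 converges to a point of $\mathcal W^*$ from every starting point.*

2. *Let $\Theta\ge1$. Consider the problem with*
$$\theta_i=0,\qquad X_i=\mathbb R,\qquad A_i=a_i,\qquad b=0,$$
*and take $Q_i=\tau_i\beta A_i^TA_i$. Both assumptions hold. There is a starting point from which $\omega^k$ stays at a positive distance from $\mathcal W^*$, for all weights and all steps $\alpha_k\ge0$, even if both vary with $k$. If $\Theta>1$, the same holds for $\tilde\omega^k$. The rule (7), which may produce negative steps, also fails from some starting point.*

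**Proof.** (1) The matrix $H$ exists by Lemma 2.1. With $y_i=A_ix_i$,

$$
x^TPx=\sum_i\big(x_i^TQ_ix_i-\tau_i\beta\|y_i\|^2\big)+\beta\sum_{i,j}(H-J)_{ij}\,y_i^Ty_j .
$$

If some $y_i\ne0$, the first sum is nonnegative and the second is positive. If all $y_i=0$ and $x\ne0$, the first sum is positive by Assumption 2. Thus $d^TGd\ge\kappa\|d\|^2$ for some $\kappa>0$.

The rest is the usual contraction argument, as in [19]. Lemma 3.1 gives $(\omega^k-\omega^*)^TGd^k\ge(d^k)^TGd^k$. Therefore

$$
\|\omega^{k+1}-\omega^*\|^2\le\|\omega^k-\omega^*\|^2-\alpha_k(d^k)^TGd^k\le\|\omega^k-\omega^*\|^2-\frac{\kappa^2}{\|G\|^2}\|d^k\|^2. \tag{9}
$$

So $\{\omega^k\}$ is bounded and $d^k\to0$. By (8) and lower semicontinuity, every cluster point belongs to $\mathcal W^*$. Applying (9) to one cluster point shows that the whole sequence converges to it.

(2) We have $Q_i+\beta A_i^TA_i=\beta>0$, and $\mathcal W^*$ is the kernel of the linear map $F$. Since $a_i^Ta_j=0$ on every edge, the weights disappear from (6), leaving

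$$
P=\beta(I-A^TA).
$$

Choose unit vectors $v,v'$ with $Av=\sqrt\Theta\,v'$ and $A^Tv'=\sqrt\Theta\,v$. The plane spanned by $(v,0)$ and $(0,v')$ is orthogonal to $\mathcal W^*$. It is invariant under $G$ and $F$, which act on it by

$$
G_0=\begin{pmatrix}\beta(1-\Theta)&0\\0&1/\beta\end{pmatrix},\qquad F_0=\sqrt\Theta\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

The predictor is the unique solution of $(G+F)\tilde\omega^k=G\omega^k$. Since $\det(G_0+F_0)=1$, it lies in the plane whenever $\omega^k$ does. In that case

$$
d^k=(G_0+F_0)^{-1}F_0\,\omega^k,\qquad Gd^k=E\omega^k,\qquad E=G_0(G_0+F_0)^{-1}F_0 .
$$

Now $\det E=(1-\Theta)\Theta\le0$, so $E$ has a real eigenvalue $\nu\le0$. Let $\omega^0$ be a corresponding eigenvector. Then

$$
\omega^k=\prod_{j<k}(1-\alpha_j\nu)\,\omega^0,
$$

and every factor is at least $1$. Hence $\operatorname{dist}(\omega^k,\mathcal W^*)\ge\|\omega^0\|$. If $\Theta>1$, the map $(G_0+F_0)^{-1}G_0$ is invertible, which gives the claim for $\tilde\omega^k$.

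It remains to consider (7). For $\Theta=1$ it produces nonnegative steps on the plane, so it is already covered. For $\Theta>1$, the matrix $G_0$ is indefinite and the map $\omega^0\mapsto d^0$ is a bijection of the plane. We can therefore choose $\omega^0\ne0$ with $(d^0)^TG_0d^0=0$. Then $\omega^k=\omega^0$ for all $k$. $\square$

### 3.3. A lower bound for all linear corrections

Another correction might allow a smaller proximal coefficient, possibly by moving the multiplier more slowly. We now bound this trade-off. A method for (3) must in particular handle $A_i=I$, so for a lower bound we may restrict attention to that case.

Tuples of vectors in $\mathbb R^l$ are written as columns, and scalar matrices act on them blockwise. A *linear scheme on $\Gamma$* has a state $z^k\in(\mathbb R^l)^n$, with $n$ arbitrary, and performs

$$
\begin{aligned}
&\text{(Prediction)}&&(Cz^k+gb-M\tilde x^k)_i\in\Phi_i(\tilde x_i^k),\qquad i=1,\dots,m,\\
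&\text{(Correction)}&&z^{k+1}=Tz^k+B\tilde x^k+fb .
\end{aligned} \tag{10}
$$

The $m\times m$ matrix $M$ is lower triangular, with $M_{ii}=\beta\rho_i$ and $M_{ij}=0$ for distinct nonadjacent $i,j$. The real matrices $T,B,C$ and vectors $f,g$ are unrestricted. None of the coefficients depends on $k$, $l$, $b$ or the $\Phi_i$. Each prediction consists of $m$ resolvent evaluations, so it is uniquely determined.

Algorithm 1 with a constant step and $Q_i=\tau_i\beta I$ has this form. So does its prediction followed by any fixed linear correction, including relaxation, back substitution and momentum. Information from earlier iterations may pass between any two blocks.

The scheme *converges on a class of problems* if, for every problem in the class and every $z^0$, the states converge and $\tilde x^k$ tends to the primal part of a solution. It is *contractive on convex problems* if, for each $l$, there is a norm on the state space, independent of the problem, in which the distance to each fixed point never increases. This is the type of property expressed by (9).

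**Lemma 3.3.** *If a linear scheme converges on convex problems, then $\Pi=\lim T^k$ exists, and there is a real number $\gamma$ such that*

$$
C\Pi B=-\gamma\beta J,\qquad C\Pi f=\gamma\beta\mathbf 1 . \tag{11}
$$

**Proof.** Let $l=1$, $\theta_i=0$, $X_i=\{y_i\}$ and $b=\mathbf 1^Ty$, so that $\tilde x^k=y$. The choice $y=0$ shows that $T^k$ has a limit $\Pi$, and $T\Pi=\Pi T=\Pi$. For general $y$,

$$
\Pi(z^{k+1}-z^k)=\Pi(B+f\mathbf 1^T)y .
$$

The left side tends to zero, so $\Pi B=-\Pi f\mathbf 1^T$.

Put $v=C\Pi f$, and consider $\theta_i(x_i)=v_ix_i+x_i^2/2$ with $X_i=\mathbb R$ and $b=0$. From $z^0=\Pi f$, the scheme gives $\tilde x^k=0$ and $z^k=z^0$ for all $k$. Hence $x=0$ is optimal, which by (3) forces all $v_i$ to be equal. Write their common value as $\gamma\beta$. $\square$

We call $\gamma$ the *multiplier step* of the scheme. To see why, hold the predictor at any value $y$ in the correction. Then $z^{k+1}-z^k=T^k(z^1-z^0)$, and (11) gives

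$$
C(z^{k+1}-z^k)\ \longrightarrow\ -\gamma\beta\,\mathbf 1\Big(\sum_iy_i-b\Big). \tag{12}
$$

Thus the multiplier seen by every subproblem eventually moves by $-\gamma\beta$ times the residual in each iteration. For a method without correction, this is the usual $\gamma$. Unlike a nominal relaxation factor, it does not depend on how the correction is written.

Let $S=(a_i^Ta_j)_{i,j}$, so that $S\succeq0$ and $\operatorname{sr}S=\Theta$. For a scheme as in Lemma 3.3 and $|q|<1$, define

$$
\mathcal M(q)=M-\sum_{k\ge0}q^{k+1}CT^kB,\qquad N(q)=\frac1\beta\,S\circ\mathcal M(q).
$$

Off the diagonal, $S$ vanishes on edges and $M$ vanishes on non-edges. Together with (11) and Abel's theorem, this gives

$$
N(0)=I,\qquad\lim_{q\uparrow1}(1-q)N(q)=\gamma S. \tag{13}
$$

The hard problems are as follows. Identify $\mathbb R^{2m}$ with $\mathbb C^m$. For $c\in\mathbb C$ with $\operatorname{Re}c>0$, let

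$$
b=0,\qquad X_i=\mathbb Ca_i,\qquad\Phi_i(x)=c\beta\rho_ix+X_i^\perp\quad(x\in X_i), \tag{14}
$$

with $\Phi_i(x)=\emptyset$ for $x\notin X_i$. These operators are maximal and strongly monotone, and the only primal solution is $0$. If $c$ is real, (14) is the convex problem with $\theta_i(x)=c\beta\rho_i\|x\|^2/2$.

**Lemma 3.4.** *Suppose that $-c$ is an eigenvalue of $N(q)$, where $|q|<1$ and $\operatorname{Re}c>0$. Then the scheme has an orbit on (14) along which $z^k$ and $\tilde x^k$ grow exponentially.*

**Proof.** Since $N(0)=I$, we have $q\ne0$. Let $N(q)\xi=-c\xi$ with $\xi\ne0$, and put

$$
y_i=\xi_ia_i,\qquad\zeta=q(I-qT)^{-1}By .
$$

Then $q^{-1}\zeta=T\zeta+By$ and $C\zeta-My=-\mathcal M(q)y$. Consequently

$$
a_i^T(C\zeta-My)_i=-\beta\,(N(q)\xi)_i=c\beta\xi_i=a_i^T(c\beta\rho_iy_i).
$$

As $a_i$ is real, this means that $(C\zeta-My)_i\in\Phi_i(y_i)$. The graph of $\Phi_i$ is a complex subspace, so $z^k=q^{-k}\zeta$ and $\tilde x^k=q^{-k}y$ satisfy (10). Finally $y\ne0$, and $\zeta\ne0$ because the zero state has predictor zero. $\square$

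The next argument is similar in spirit to the stability-disc barriers for explicit integrators [13].

**Theorem 3.5.** *Let a linear scheme on $\Gamma$ converge on convex problems, and suppose that its multiplier step satisfies $\gamma\Theta>2$. Then:*

1. *it diverges exponentially from some starting point on a strongly monotone problem of the form (14);*
2. *it is not contractive on convex problems, even on those with strongly convex quadratic objectives and subspace constraints.*

**Proof.** (1) Suppose that no $N(q)$ has an eigenvalue with negative real part. By Lemma 2.2,
$$(1-q)\operatorname{sr}N(q)\le1+q\qquad(0<q<1).$$
Letting $q\uparrow1$ and using (13), we obtain $\gamma\Theta\le2$, a contradiction. Hence Lemma 3.4 applies.

(2) Fix any norm on the state space for $l=2m$. The orbit just found is unbounded, so $\|z^{k+1}\|>\|z^k\|$ for some $k$. We reproduce this step on a convex problem.

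For each $i$, write $s=\tilde x_i^k$ and $h=c\beta\rho_is$ in real coordinates. If $s=0$, put $E_i=I$. Otherwise $h^Ts>0$, and the secant matrix

$$
E_i=I-\frac{ss^T}{s^Ts}+\frac{hh^T}{h^Ts}
$$

is symmetric positive definite. In both cases $E_is=h$.

Take $\theta_i(x)=x^TE_ix/2$, with $X_i$ and $b$ as in (14). At the state $z^k$, this problem has the same predictor, and hence the same next state. The zero state is a fixed point, and the distance to it has increased. $\square$

**Remark 3.** Convergence on convex problems alone does not bound $\gamma$. For $m=1$, apply the inertial proximal method with constant momentum $\mu\in[0,1)$ to the dual problem. It converges whenever the convex objective has a minimizer [2], and its multiplier step is $\rho_1/(1-\mu)$. As $\mu\uparrow1$, this method remembers its past for longer and longer. The next theorem shows that long memory is necessary for such a gain.

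We say that a scheme has *memory $K$* if $CT^kB=-\gamma\beta J$ for all $k\ge K$. This means that predictors more than $K$ iterations old act only through the accumulated residual, that is, through the multiplier. The proximal Jacobian method has memory $1$.

**Theorem 3.6.** *If a linear scheme on $\Gamma$ converges on convex problems and has memory $K$, then $\gamma\Theta\le8e(K+2)$.*

**Proof.** We may assume $\gamma>0$. By Lemma 3.4 with real $c$, no $N(q)$ has a negative real eigenvalue. So Lemma 2.2 applies with $\sigma=2$.

The function $R(q)=(1-q)N(q)$ is a matrix polynomial of degree at most $K+1$, and $R(1)=\gamma S$. For $0<t<1$ and $j\ge1$, consider

$$
h_j(q)=\frac{\operatorname{tr}R(q)^j}{\big[(q/t)^{K+1}(1-t^2/q)\big]^j}.
$$

It is holomorphic and bounded on $|q|\ge t$. On the circle $|q|=t$ we have $|1-t^2/q|=|1-q|$, and therefore

$$
|h_j(q)|\le m\Big(\frac{1+t}{1-t}\Big)^{2j}.
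$$

By the maximum principle for the exterior of the circle, the same bound holds at $q=1$. Also $\operatorname{tr}R(1)^j\ge(\gamma\Theta)^j$. Taking $j$-th roots and letting $j\to\infty$ gives

$$
\gamma\Theta\le t^{-(K+1)}\,\frac{(1+t)^3}{1-t}.
$$

For $t=(K+1)/(K+2)$, the right side is less than $8e(K+2)$. $\square$

### 3.4. An algorithm that attains the bound

We return to general matrices $A_i$, now assumed to have full column rank. Let $0<\gamma<2/\Theta$. By Lemma 2.1 there is a compatible $H\succ\frac\gamma2J$. This inequality implies

$$
\alpha:=\frac\gamma2\,\mathbf 1^TH^{-1}\mathbf 1\in(0,1).
$$

Let $M$ be the lower triangular matrix with $M+M^T=2\beta H$. The following method is a relaxed Peaceman-Rachford iteration with a triangular preconditioner. It is of the same general kind as the constructions in [3, 12]. What matters here is the choice of $H$.

**Algorithm 2.**

**Step 1 (Initialization).** Choose $z^0\in(\mathbb R^l)^m$ and set $k=0$.

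**Step 2 (Prediction).** For $i=1,\dots,m$, find $\tilde x_i^k$ such that

$$
A_i^T\mu_i^k\in\Phi_i(\tilde x_i^k),\qquad\text{where }\ \mu^k=z^k-M\tilde y^k,\quad\tilde y_j^k=A_j\tilde x_j^k .
$$

**Step 3 (Correction).** With $\tilde r^k=A\tilde x^k-b$, solve

$$
M^T\delta^k=\mathbf 1\hat\lambda^k-\mu^k,\qquad\mathbf 1^T\delta^k=-\tilde r^k \tag{15}
$$

for $\delta^k\in(\mathbb R^l)^m$ and $\hat\lambda^k\in\mathbb R^l$. Put $z^{k+1}=z^k+2\alpha\beta H\delta^k$, increase $k$, and return to Step 2.

System (15) has a unique solution, because $M+M^T\succ0$ implies $\mathbf 1^TM^{-T}\mathbf 1>0$. It is solved by back substitution. For convex problems, Step 2 differs from the prediction of Algorithm 1 with $Q_i=\tau_i\beta A_i^TA_i$ only in its linear terms.

**Theorem 3.7.** *Let $0<\gamma<2/\Theta$. Algorithm 2 converges on all monotone problems with full-column-rank $A_i$, and it is contractive in the $H^{-1}$-norm. For $A_i=I$, it is a linear scheme on $\Gamma$ with multiplier step $\gamma$.*

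**Proof.** A state is fixed exactly when $\delta=0$. By (15), the fixed points are the states $z^*=\mathbf 1\lambda^*+My^*$, where $(x^*,\lambda^*)$ solves (3) and $y_i^*=A_ix_i^*$.

Fix such a point and omit the index $k$. From (15),

$$
\langle\mu-\mathbf 1\lambda^*,\delta\rangle=-\langle\hat\lambda-\lambda^*,\tilde r\rangle-\beta\|\delta\|_H^2,
$$

$$
\langle M(\tilde y-y^*),\delta\rangle=\langle\hat\lambda-\lambda^*,\tilde r\rangle-\langle\tilde y-y^*,\mu-\mathbf 1\lambda^*\rangle .
$$

The last inner product is nonnegative by monotonicity of the $\Phi_i$. Adding the two identities gives $\langle z-z^*,\delta\rangle\le-\beta\|\delta\|_H^2$. Hence

$$
\|z^{k+1}-z^*\|_{H^{-1}}^2\le\|z^k-z^*\|_{H^{-1}}^2-4\alpha(1-\alpha)\beta^2\|\delta^k\|_H^2 . \tag{16}
$$

So $\{z^k\}$ is bounded and $\delta^k\to0$. Each operator $\Phi_i+\beta\rho_iA_i^TA_i$ is maximal and strongly monotone, so $\tilde x$ and $\delta$ depend continuously on $z$. Every cluster point of $\{z^k\}$ is therefore a fixed point. By (16), the whole sequence converges to it, and the predictors converge to a solution.

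For $A_i=I$, the method has the form (10) with $C=I$. Let $\gamma'$ be its multiplier step. The correction always satisfies

$$
\mathbf 1^TH^{-1}(z^{k+1}-z^k)=-2\alpha\beta\tilde r^k .
$$

Comparison with (12) gives $\gamma'\,\mathbf 1^TH^{-1}\mathbf 1=2\alpha$, so $\gamma'=\gamma$. $\square$

Theorems 3.5 and 3.7 together give the exact bound.

**Corollary 3.8.** *Among linear schemes on $\Gamma$ that converge on monotone problems, the supremum of the multiplier step is $2/\Theta$. The same holds among those that converge and are contractive on convex problems. For a common proximal coefficient $\tau$, this supremum is $2(1+\tau)/\vartheta(\Gamma)$.*

## 4. Examples

We evaluate the bounds for several update patterns.

### 4.1. Pairs and larger groups

Let $\Gamma$ be a disjoint union of $p$ complete graphs with vertex sets $V_1,\dots,V_p$. In (4), the vectors belonging to one group are orthogonal, so $\sum_{i\in V_g}a_ia_i^T\preceq(\max_{i\in V_g}\rho_i^{-1})I$. Summing over the groups bounds $\Theta$ from above. The bound is attained by making one longest vector from each group point in a common direction. Thus

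$$
\Theta=\sum_{g=1}^p\max_{i\in V_g}\frac1{1+\tau_i},\qquad\vartheta(\Gamma)=p .
$$

For a common $\tau>p-1$, take $H_{ij}=p$ for distinct $i,j$ in the same group. The Cauchy-Schwarz inequality gives $H-J\succeq(1+\tau-p)I$. So Theorem 3.2 applies with the weights $w_{ij}=2p$.

For the method of [19] with $m$ even, this means replacing the weight $1$ inside each pair by $m$. The three thresholds are as follows.

| Method with $m/2$ pairs | Infimum of admissible $\tau$ |
|---|---|
| Unit weights, correction (7) | $m-3/2$ |
| Best weights, correction (7) | $m/2-1$ |
| Best convergent contractive linear scheme with $\gamma=1$ | $m/4-1$ |

Jacobian order is the case $p=m$. Without proximal terms, every convergent contractive linear Jacobian scheme has $\gamma\le2/m$. This is consistent with nominal relaxation factors in $(0,2)$, as in [9], because such a factor multiplies a correction matrix.

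### 4.2. A prescribed number of sequential stages

Suppose that the blocks are divided into $d$ successive stages, with no edges inside a stage. Some stage contains at least $\lceil m/d\rceil$ blocks. In (4) with unit weights, give these blocks a common vector and give the other blocks new orthogonal directions. This shows that

$$
\vartheta(\Gamma)\ge\lceil m/d\rceil .
$$

Groups of size at most $d$ attain equality. The pairing of [19] is therefore optimal among two-stage patterns for a common proximal coefficient. For even $m$, its $m/2$ edges give the same optimal thresholds as the $m^2/4$ edges of the balanced block-wise ADMM pattern [17].

### 4.3. Patterns that are not groupings

For the cycle of length five, $\vartheta(\Gamma)=\sqrt5$ [14]. Hence the threshold of Theorem 3.2 is $\sqrt5-1$. The weight $5-\sqrt5$ on every edge works for all larger $\tau$, since the least eigenvalue of $H-J$ is then $1+\tau-\sqrt5$. The best grouping contained in this cycle has three groups and requires $\tau>2$.

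The gap can be polynomial in $m$. Suppose that $\Gamma$ is triangle-free, so that, as in [19], no Gauss-Seidel group has more than two blocks. Every grouping contained in $\Gamma$ then requires $\tau>m/2-1$.

On the other hand, Alon [1] constructed triangle-free graphs with $\vartheta(\Gamma)=O(m^{2/3})$ for $m=2^{3k}$ with $3\nmid k$. Induced subgraphs give the same order for all $m$. This order is optimal. Indeed, $\vartheta(\Gamma)\vartheta(\overline\Gamma)\ge m$ [14], and $\vartheta(\overline\Gamma)=O(m^{1/3})$ for every triangle-free $\Gamma$ by a theorem of Kashin and Konyagin (see [1]).

The least threshold over triangle-free patterns therefore has exact order $m^{2/3}$. By Section 4.2, reaching it takes $\Omega(m^{1/3})$ sequential stages.

## 5. Conclusion

The Lovász number of the update graph determines how much the use of new values can enlarge the parameter range of the splitting methods studied here. Its minimization formula supplies the best weights. Its maximization formula supplies problems on which the new values have no effect. For the pairwise method of [19], weighting lowers the proximal threshold from $m-3/2$ to $\lceil m/2\rceil-1$, and no choice of weights or nonnegative steps goes further with the same correction direction.

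These results concern admissible parameters, and we make no claim about iteration counts. The bounds for arbitrary linear corrections assume constant coefficients. We have not decided the boundary case $\gamma\Theta=2$, nor whether the dependence on $K$ in Theorem 3.6 is sharp.
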